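# CREST: Minimax Regret for Online Selection among Correlated Models with a Budget of Full Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that chooses among $G$ generative models sees the reward of the model it selects. On $B$ of its $T$ rounds, it may also run every model on the same prompt. Such full queries were proposed as a way to exploit correlations between models, and we determine what they are worth. For $B\ge\sqrt T$, the minimax regret is $\sqrt{T\,D_\Sigma(T/B)}$ up to logarithms, where $D_\Sigma$ is an effective number of models read from the spectrum of the reward covariance $\Sigma$. Our algorithm, CREST, attains this rate on arbitrary reward sequences, with no knowledge of $\Sigma$ and no assumption on the means. The matching lower bound holds for each correlation matrix whose effective number is at least logarithmic, even if the learner knows the matrix. We also find the minimax rate for all smaller budgets. The two kinds of feedback are complements: on some pools, bandit feedback alone gives linear regret, $\sqrt T$ queries alone give $T^{3/4}$, and together they give $\tilde O(\sqrt T)$. Finally, we obtain the minimax rate for prompt-wise selection under Lipschitz and margin assumptions, above an explicit budget threshold.

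## 1 Introduction

Many generative models are fine-tunes or distillations of a few base models, so their scores on a prompt move together. A selector that runs one model per prompt never observes this. The BALROG paper (Anonymous) therefore adds a budget of *full queries* to a nearest-neighbor bandit. It argues that these queries uncover correlations between models, and it reports that they beat partial queries at equal compute. Its analysis, however, treats each model separately.

The standard guarantees do not explain such an advantage. Bandit feedback gives regret $\tilde O(\sqrt{GT})$ (Auer et al., 2002), and $B$ full observations give $\tilde O(T/\sqrt B)$ (Cesa-Bianchi et al., 2005). For independent models, the smaller of the two is optimal.

Correlation changes the answer. Informally, $B$ queries estimate the vector of mean rewards with an error of covariance $\Sigma/B$. The means may be arbitrary, but this error lies mostly in the leading directions of $\Sigma$. Single plays can measure those directions, and thereby correct the estimates of all models at once. The difficulty is to do this when $\Sigma$ is unknown, when $G$ far exceeds $B$, and when the rewards are not identically distributed.

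Our contributions are the following.

- We give an algorithm whose regret depends on an effective number of models, on every reward sequence and without side information (Theorem 4.1).
- We prove that it is optimal up to logarithms, both for individual correlation matrices (Theorem 4.2) and for every spectral profile and budget (Theorem 4.3).
- For prompt-wise selection, we find one equation that combines prompt similarity, ambiguity and model correlation, and whose solution gives the minimax regret (Theorem 4.4).
- We prove that full queries can be polynomially better than partial queries at equal compute (Proposition 5.1).

## 2 Related works

**Extra observations.** Label-efficient prediction (Cesa-Bianchi et al., 2005) and paid observations (Seldin et al., 2014) price additional feedback in the worst case. Zhang et al. (2019) combine supervised and bandit data, and Wei et al. (2026) route between language models under a feedback budget. Best-action queries (Russo et al., 2024; Bacchiocchi et al., 2026) are answered before the choice is made. Our queries are answered afterwards and earn nothing directly.

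**Similar arms.** Kernel bandits have regret governed by an effective dimension when the kernel is given and the rewards are regular with respect to it (Srinivas et al., 2010; Chatterji et al., 2019). Wang et al. (2018) estimate a Gaussian process prior from earlier tasks. Hazan et al. (2016) exploit unknown low rank under full information. Eldowa et al. (2026) obtain an effective number of actions from a known similarity tree, using at least two observations in every round. Wanigasekara and Yu (2019) learn similarities between mean reward functions, and Sridhar et al. (2026) use graph feedback and surrogate rewards for routing. Correlated observations also reduce variance in best-arm identification (Saad et al., 2023) and in parametric bandits (Verma et al., 2023). With single observations only, even nearly identical arms can force regret $\sqrt{GT}$ (Gerchinovitz and Lattimore, 2016). We know of no earlier characterization of regret in terms of the query budget and the covariance.

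**Techniques.** Our estimator is doubly robust in the spirit of Dudík et al. (2011). The log-determinant and greedy arguments follow Srinivas et al. (2010). Negative regret terms are used to cancel other costs in Agarwal et al. (2017); the particular update by which we create one appears to be new. The prompt-wise algorithm refines cells as in Perchet and Rigollet (2013), and it uses the top-two-gap criterion of the BALROG paper. Our binary hard instances extend a two-armed construction of Russo et al. (2024).

## 3 Problem Definition

Let $\mathcal G=\{1,\dots,G\}$, with integers $G,T\ge2$ and $1\le B\le T$. Round $t$ has a reward vector $Y_t=(Y_t^g)_g\in[0,1]^G$. The learner selects $g_t$, and it earns and observes $Y_t^{g_t}$. On at most $B$ rounds it also requests a query, which reveals all of $Y_t$. Both decisions are made before any reward of the round is seen. This matches Remark 5.1 of the BALROG paper, where selection precedes the query.

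We write $L=\log(GT)$, and $\tilde O,\tilde\Theta$ hide powers of $L$.

**Best single model.** The vectors $Y_1,\dots,Y_T$ are independent, with arbitrary and possibly different laws. This includes every fixed sequence. Define
$$R(T)=\max_g\mathbb E\sum_t(Y_t^g-Y_t^{g_t}),\qquad \Sigma=\frac1T\sum_t\mathbb E(Y_t-\bar y)(Y_t-\bar y)^\top,$$
where $\bar y=\frac1T\sum_t\mathbb EY_t$.

**Best model per prompt.** The pairs $(X_t,Y_t)$ are i.i.d. The prompt $X_t\sim\mu$ lies in a separable metric space $(\mathcal X,\rho)$ and is seen first. With $f^g(x)=\mathbb E[Y_t^g\mid X_t=x]$, define
$$R_{\mathcal X}(T)=\mathbb E\sum_t\big(\max_gf^g(X_t)-f^{g_t}(X_t)\big).$$

**Effective number of models.** For a distribution $p$ on $\mathcal G$, let $P=\operatorname{diag}(p)$. With $\lambda_i$ denoting eigenvalues, put
$$D_\Sigma(s)=\max_p\sum_i\min\big\{1,\ s\,\lambda_i(P^{1/2}\Sigma P^{1/2})\big\}.\tag{1}$$
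Roughly, this counts the directions of $\Sigma$ that $s$ noisy plays can detect.

A *profile* is a nondecreasing function $D:(0,\infty)\to[1,G]$ such that $D(s)/s$ is nonincreasing and $D(s)=1$ for $s\le1$.

## 4 The CREST algorithm

CREST (Correlated-Reward ESTimation) uses the parameters
$$\beta=\frac B{2T},\quad \lambda=\max\Big\{1,\frac{B^2}T\Big\},\quad n=\frac B\lambda=\min\Big\{B,\frac TB\Big\},\quad N=\max\Big\{T,\frac{T^2}{B^2}\Big\},$$
and $J=1+\log_2T$.

### 4.1 Reward estimation

**Features.** Let the columns of $Q$ be the reward vectors queried so far. Row $g$ of $Q$ is the feature vector $\phi_g$ of model $g$. For nonnegative weights $q$ on $\mathcal G$, set
$$F(Q,q)=\log\det\big(I+\lambda^{-1}Q^\top\operatorname{diag}(q)Q\big),\qquad \Gamma(Q)=\max_pF(Q,p),$$
where $p$ ranges over distributions. Both are zero when $Q$ is empty.

**Layers.** Given a distribution $p$ and a number $K\ge1+\Gamma(Q)$, start from $S_1=\mathcal G$ and define
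$$A_j=\lambda I+\sum_{a\in S_j}p_a\phi_a\phi_a^\top,\qquad H_j(g,a)=\phi_g^\top A_j^{-1}\phi_a,$$
$$S_{j+1}=\{g\in S_j:\ p(S_j)H_j(g,g)>2K\}.$$
This process terminates (Lemma A.5). For $g\in S_j\setminus S_{j+1}$, put
$$H(g,a)=H_j(g,a)\mathbf 1\{a\in S_j\},\qquad (Wy)_g=\sum_ap_aH(g,a)y_a.$$
Thus $Wy$ is a ridge fit of $y$. The layers prevent large extrapolations to models with unusual features.

**The estimate.** Draw $g_t\sim p$ and, independently, a query indicator $Z_t\sim\mathrm{Bernoulli}(\beta)$. Set
$$\hat Y_t^g=H(g,g_t)Y_t^{g_t}+\frac{Z_t}\beta\,(Y_t-WY_t)_g.\tag{2}$$
The first term has conditional mean $(WY_t)_g$, so (2) is unbiased whatever the quality of the features.

**Model selection.** Alongside $p$ we keep a vector $q$ of *records*. The update is
$$u_g=\frac{p_ge^{\eta\hat Y^g_t}}{\sum_ap_ae^{\eta\hat Y^a_t}},\qquad q'_g=q_g+\tfrac12(u_g-q_g)_+,\qquad p'_g\propto\min\{u_g,q'_g\}.\tag{3}$$
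This is exponential weighting, except that a model keeps only half of any weight above its record. When weight moves to new models, their correlations must be learned too. The damping creates a negative regret term that pays for this learning.

**Algorithm 1: CREST.** Start with $Q$ empty. At each round:

1. Let $K$ be the least power of $4$ that is at least $1+\Gamma(Q)$.
2. If $KN>GT$, or if $B$ queries have been made, run EXP3 for all remaining rounds.
3. If $t=1$ or $K$ has changed, start a new *epoch*: set $p=q=$ uniform and $\eta=1/(6\sqrt{JKN})$. Keep $Q$.
4. Select $g_t\sim p$, and query if $Z_t=1$.
5. Apply (2) and (3). If $Z_t=1$, append $Y_t$ to $Q$.

### 4.2 Active Querying

With prompts, queries should go where the two best models are close. Let $\Lambda$ be the Lipschitz constant of the $f^g$, and put $\omega=1+2\Lambda$. We use scales $\delta=1,\frac12,\dots,\delta_{\min}$. Appendix C.1 specifies $\delta_{\min}$ and the integers $\ell,t_\delta,b_\delta$ below.

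**Cells.** At each scale, a prompt joins the cell of the oldest center within distance $\delta$. If there is no such center, it becomes one. The round is handled by the coarsest of its cells that is not marked *ambiguous*.

**Search.** To search a pool of models, a cell uses its own rounds as follows. It runs CREST $\ell$ times on the pool, with horizon $t_\delta$ and budget $b_\delta$. From each run it takes the model selected at a uniformly random round, and it plays that model $t_\delta$ more times. It returns the candidate with the highest average over these plays, together with that average.

**Top-two gap.** A cell first searches $\mathcal G$, obtaining $(\hat g,v_1)$. It then searches $\mathcal G\setminus\{\hat g\}$, obtaining a value $v_2$. If $v_1-v_2>5\omega\delta$, it plays $\hat g$ from then on without queries. Otherwise it is marked ambiguous. When all cells of a prompt are ambiguous, the $\hat g$ of the finest one is played. If a query would exceed the total budget, the learner plays arbitrarily from then on.

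### 4.3 Theoretical Analysis

#### 4.3.1 Regret Guarantee

**Theorem 4.1 (every sequence).** For a universal constant $C$, CREST satisfies
$$R(T)\le CL^{5/2}\min\Big\{\sqrt{GT},\ \sqrt{N\,(1+D_\Sigma(n))}\Big\}.$$
In particular, $R(T)=\tilde O\big(\sqrt{T(1+D_\Sigma(T/B))}\big)$ when $B\ge\sqrt T$.

The next theorem shows that $D_\Sigma$ is the right quantity for individual matrices. It uses Gaussian rewards, so that the covariance stays fixed as the means vary.

**Theorem 4.2 (every correlation matrix).** Let $\Sigma\succeq0$ have unit diagonal. Let the $Y_t$ be i.i.d. $\mathcal N(\theta,\Sigma)$, with $\theta\in[-1,1]^G$ unknown. For universal constants $c,C>0$:

(a) If $B\ge\sqrt T$, then CREST, run on clipped and rescaled rewards, has $R(T)\le CL^3\sqrt{T(1+D_\Sigma(T/B))}$.

(b) If $D_\Sigma(T/B)\ge C\log T$, then every learner, even one that knows $\Sigma$, has $R(T)\ge c\sqrt{TD_\Sigma(T/B)/\log T}$ for some $\theta$.

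For $B<\sqrt T$, Theorem 4.1 pays extra for learning the correlations. This cost is unavoidable for general bounded rewards.

**Theorem 4.3 (every budget).** Fix a profile $D$, and consider all instances with $D_\Sigma(s)\le9D(s)$ for all $s\ge1$. For all $G,T,B$, their minimax regret is
$$\tilde\Theta\Big(\min\big\{\sqrt{GT},\ \sqrt{N\,D(n)}\big\}\Big).$$
The lower bound uses i.i.d. binary rewards and loses no logarithm.

For prompt-wise selection, Assumptions A.1–A.4 specify a prompt dimension $d\ge1$, a margin exponent $\alpha\in[0,d]$ and a profile $D$ for the noise covariance. Let $\varepsilon\in(0,1]$ solve
$$T\varepsilon^{d+2}=D\big(T\varepsilon^\alpha/B\big).\tag{4}$$
There is exactly one solution, because the ratio of the left side to the right is continuous and strictly increasing, tends to $0$ at $0$, and is at least $1$ at $\varepsilon=1$.

**Theorem 4.4 (prompt-wise selection).** Suppose $B\ge\sqrt T\,\varepsilon^{\alpha-d/2}$, which holds in particular if $B\ge T\varepsilon^{1+\alpha}$. Under Assumptions A.1–A.4, the algorithm of Section 4.2 has
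$$R_{\mathcal X}(T)=\tilde O(T\varepsilon^{1+\alpha}).$$
Conversely, suppose $C_d\le\frac12$, $\Lambda\ge2$, $C_\alpha\ge2+4^d$, $C_D\ge3$ and $T\ge T_0(d)$. Then every learner has $R_{\mathcal X}(T)\ge c(d)\,T\varepsilon^{1+\alpha}$ on some instance satisfying the assumptions.

The usual passive rate (Reeve et al., 2018) corresponds to $T\varepsilon^{d+2}=G$. Equation (4) replaces $G$ by the effective number of models, evaluated at the number of ambiguous prompts per query.

**Remark 4.5.** Since $\varepsilon\ge T^{-1/(d+2)}$, the lower bound is polynomial in $T$ even when $B=T$, in line with Audibert and Tsybakov (2007). Our hard instances also satisfy the assumptions of the BALROG paper. Hence the polylogarithmic bound of its Theorem 4.2 cannot hold when selection precedes the query. Its proof charges no regret to query rounds, and we do not use it.

#### 4.3.2 Time and Space Complexity of CREST

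CREST stores at most $B$ reward vectors. A round needs at most $J$ ridge fits, each costing $O(GB^2+B^3)$ operations. After each query, $\Gamma(Q)$ is recomputed by maximizing a concave function over the simplex.

## 5 Evaluation

The comparisons in this section are analytic; we report no experiments.

### 5.1 Results overview

The table applies Theorem 4.1 with $B\ge\sqrt T$ and omits logarithms. In every row, the better of the two standard guarantees is $\min\{\sqrt{GT},T/\sqrt B\}$.

| Structure, unknown to the learner | Bound on $D_\Sigma(s)$ | Regret of CREST |
|---|---|---|
| None | $\min\{G,s\}$ | $\min\{\sqrt{GT},T/\sqrt B\}$ |
| Covariance of rank $r$ | $r$ | $\sqrt{rT}$ |
| Each model within root-mean-square distance $\sigma$ of one of $k$ base models | $k+2s\sigma^2$ | $\sqrt{kT}+\sigma T/\sqrt B$ |
| Each $Y_t$ is 1-Lipschitz in a fixed embedding of the models in $[0,1]^m$ | $O(s^{m/(m+2)})$ | $T^{\frac{m+1}{m+2}}B^{-\frac m{2m+4}}$ |

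The middle column follows from Appendix A.2. The last row is the third with $k\asymp\sigma^{-m}$ and $\sigma=s^{-1/(m+2)}$.

For example, take rank two, $G\ge T$ and $B=\sqrt T$. Single plays alone incur linear regret, since they cannot locate one good model among $G$. Queries alone incur regret of order $T^{3/4}$, already for two models. CREST incurs $\tilde O(\sqrt T)$.

The correlation must be present in the realized rewards. Independent noise of variance $\sigma^2$ in each model forces $D_\Sigma(s)\ge\min\{G,s\sigma^2\}$.

### 5.2 Full and partial queries

Full queries use at most $T+BG$ generations in total. A *width-$k$ learner* has the same allowance of generations. In each round it names at most $k$ models, including the selected one, and then observes their rewards.

**Proposition 5.1.** For every $k$, there is a correlation matrix of rank $O(k\log G)$ for which every width-$k$ learner has worst-case regret at least $cT\sqrt{G/(T+BG)}$ in the setting of Theorem 4.2.

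For fixed $k$ and $G=B=\sqrt T$, this is of order $T^{3/4}$. Full queries give $\tilde O(\sqrt T)$ by Theorem 4.2(a).

## 6 Conclusion

A budget of $B\ge\sqrt T$ full queries reduces a pool of $G$ models to $D_\Sigma(T/B)$ effective ones, and the reduction requires no prior knowledge of which models are alike. We have not optimized the logarithms or treated adaptive adversaries. In the prompt-wise setting, budgets below the threshold of Theorem 4.4 and adaptation to unknown $(d,\alpha,D)$ remain open.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- Anonymous. BALROG: Contextual bandits meets active learning for online generative model selection. Manuscript under review.
- J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. Ann. Statist., 2007.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
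- F. Bacchiocchi, M. Castiglioni, A. Marchesi, F. E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.
- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
- N. Chatterji, A. Pacchiano, P. Bartlett. Online learning with kernel losses. ICML, 2019.
- M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. ICML, 2011.
- K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
- S. Gerchinovitz, T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- E. Hazan, T. Koren, R. Livni, Y. Mansour. Online learning with low rank experts. COLT, 2016.
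- V. Perchet, P. Rigollet. The multi-armed bandit problem with covariates. Ann. Statist., 2013.
- H. Reeve, J. Mellor, G. Brown. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. ALT, 2018.
- M. Russo et al. Online learning with sublinear best-action queries. NeurIPS, 2024.
- E. M. Saad, G. Blanchard, N. Verzelen. Covariance-adaptive best arm identification. NeurIPS, 2023.
- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
- A. N. Sridhar, R. Singh, M. Mahdavi, V. Narayanan. Correlation-aware contextual bandits with surrogate rewards for LLM routing. arXiv:2607.09015, 2026.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
- A. Verma, Z. Dai, Y. Shu, B. K. H. Low. Exploiting correlated auxiliary feedback in parameterized bandits. arXiv:2311.02715, 2023.
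- Z. Wang, B. Kim, L. Kaelbling. Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. NeurIPS, 2018.
- N. Wanigasekara, C. L. Yu. Nonparametric contextual bandits in an unknown metric space. arXiv:1908.01228, 2019.
- W. Wei et al. Online learning with LLM experts from limited feedback. arXiv:2609.05820, 2026.
- C. Zhang, A. Agarwal, H. Daumé III, J. Langford, S. Negahban. Warm-starting contextual bandits: Robustly combining supervised and bandit feedback. ICML, 2019.

# Appendix

## A The regret bound

### A.1 Assumptions

These assumptions concern Theorem 4.4 only. The learner knows their constants and the profile $D$. It does not know $\mu$, the $f^g$ or $\Sigma$.

**Assumption A.1 (dimension).** Every open ball of radius $r\le1$ centered in the support of $\mu$ has mass at least $C_dr^d$.

**Assumption A.2 (Lipschitz means).** Every $f^g$ is $\Lambda$-Lipschitz.

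**Assumption A.3 (margin).** Let $\Delta(x)$ be the difference between the two largest entries of $(f^g(x))_g$. Then $\mu(\Delta\le s)\le C_\alpha s^\alpha$ for all $s>0$.

Ties count as zero gaps here, unlike in the BALROG paper's version of the assumption. The case $\alpha=0$ imposes no restriction.

**Assumption A.4 (correlation).** Some matrix $\Sigma$ satisfies $\operatorname{Cov}(Y_t\mid X_t=x)\preceq\Sigma$ for all $x$, and $D_\Sigma(s)\le C_DD(s)$ for all $s\ge1$.

### A.2 Notations

The letters $c,C$ denote positive constants that may change between lines. They are universal, except in Appendix C, where they may depend on the constants of the assumptions.

For $M\succeq0$, minimizing over orthogonal projections $\Pi$ gives
$$\sum_i\min\{1,\lambda_i(M)\}=\min_\Pi\{\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)M)\}.\tag{5}$$
Hence $D_\Sigma(s)$ is monotone in $\Sigma$ and in $s$. It is subadditive in $\Sigma$, as one sees by projecting onto the sum of two ranges. Also,
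$$D_\Sigma(s)\le\min\{\operatorname{rank}\Sigma,\ s\max_g\Sigma_{gg}\},$$
and deleting models does not increase $D_\Sigma(s)$.

The function $F(Q,q)$ is monotone in $q$, and $F(Q,aq)\le aF(Q,q)$ for $a\ge1$. Define the ridge error
$$\mathcal E(Q,q,y)=\min_w\Big\{\sum_gq_g(y_g-\phi_g^\top w)^2+\lambda\|w\|^2\Big\},$$
which is also monotone in $q$. The Schur complement formula gives
$$F([Q\ y],q)-F(Q,q)=\log\big(1+\mathcal E(Q,q,y)/\lambda\big).\tag{6}$$
If $p$ is a distribution and $y\in[0,1]^G$, then $\mathcal E(Q,p,y)\le1\le\lambda$. So each query increases $\Gamma$ by an amount in $[0,1]$.

### A.3 Proof of Theorem 4.1

**Lemma A.5.** At most $J$ of the sets $S_j$ are nonempty. For every $y\in[0,1]^G$:

1. $|H(g,a)|\le n$ and $|(Wy)_g|\le\sqrt{2K}$;
2. $\sum_{g,a}p_gp_aH(g,a)^2\le JK$;
3. $\sum_gp_g(y-Wy)_g^2\le J\,\mathcal E(Q,p,y)$.

*Proof.* Since $\|\phi_g\|^2\le B$, we have $|H_j(g,a)|\le B/\lambda=n$. Let $x_i$ be the eigenvalues of $A_j/\lambda-I$. Then
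$$\sum_{g\in S_j}p_gH_j(g,g)=\sum_i\frac{x_i}{1+x_i}\le\sum_i\log(1+x_i)\le K.\tag{7}$$
Markov's inequality gives $p(S_{j+1})\le p(S_j)/2$. If $S_{j+1}$ is nonempty, then $2\le2K<p(S_j)n\le2^{1-j}T$, so $j<\log_2T$. This bounds the number of layers.

Next,
$$\sum_{a\in S_j}p_aH_j(g,a)^2=\phi_g^\top A_j^{-1}(A_j-\lambda I)A_j^{-1}\phi_g\le H_j(g,g).\tag{8}$$
For $g\in S_j\setminus S_{j+1}$, Cauchy–Schwarz now gives $(Wy)_g^2\le p(S_j)H_j(g,g)\le2K$. This proves item 1. Item 2 follows from (7) and (8) by summing over layers.

On $S_j\setminus S_{j+1}$ we have $(Wy)_g=\phi_g^\top w_j$, where $w_j=A_j^{-1}\sum_{a\in S_j}p_a\phi_ay_a$. This vector attains $\mathcal E(Q,p\mathbf 1_{S_j},y)$, which is at most $\mathcal E(Q,p,y)$. Summing over layers proves item 3. ∎

The next lemma provides the negative regret term.

**Lemma A.6.** Run (3) from $p=q=$ uniform on vectors with $\eta\|\hat Y_t\|_\infty\le1$. Let $\bar q$ be the record vector after the last update. Then $p_t\le2q_t$ throughout, and for every $g$,
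$$\eta\sum_t\big(\hat Y_t^g-\langle p_t,\hat Y_t\rangle\big)\le2\log G+1-\|\bar q\|_1+\eta^2\sum_t\sum_ap_{t,a}(\hat Y_t^a)^2.$$

*Proof.* Consider one update. Put $z_g=\min\{u_g,q'_g\}=u_g-\frac12(u_g-q_g)_+$ and $\xi=\|q'\|_1-\|q\|_1$. Then $\|z\|_1=1-\xi\ge\frac12$, so $p'=z/(1-\xi)\le2q'$. The records never exceed $1$.

We claim that $z_g/u_g\ge q_g/q'_g$. If $u_g\le q_g$, both sides equal $1$. Otherwise $z_g=q'_g=(u_g+q_g)/2$, and the claim is the AM–GM inequality.

Using $e^x\le1+x+x^2$ for $|x|\le1$, and $-\log(1-\xi)\ge\xi$, we obtain
$$\log\frac{p'_g}{p_g}\ge\eta\big(\hat Y^g-\langle p,\hat Y\rangle\big)-\eta^2\sum_ap_a(\hat Y^a)^2-\log\frac{q'_g}{q_g}+\xi.$$
Sum over the updates. Each logarithmic term telescopes to at most $\log G$, and the $\xi$'s sum to $\|\bar q\|_1-1$. ∎

*Proof of Theorem 4.1.* **One epoch.** Fix an epoch with parameter $K$ and final record vector $\bar q$. Since $n\le T/B\le\sqrt N$, Lemma A.5 gives
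$$|\hat Y_t^g|\le n+(1+\sqrt{2K})/\beta\le6\sqrt{KN}\le1/\eta.$$
So Lemma A.6 applies. Write $h_t=\sum_ap_{t,a}H(a,g_t)^2$, with the $H$ of round $t$. Then
$$\sum_ap_{t,a}(\hat Y_t^a)^2\le2h_t+2J\beta^{-2}Z_t\,\mathcal E(Q_t,p_t,Y_t).\tag{9}$$

We now use $x\le2\log(1+x)$ on $[0,1]$, the inequalities $p_t\le2q_t\le2q_{t+1}$, and (6). They give
$$Z_t\,\mathcal E(Q_t,p_t,Y_t)\le2\lambda\big[F(Q_{t+1},2q_t)-F(Q_t,2q_t)\big]\le2\lambda\big[F(Q_{t+1},2q_{t+1})-F(Q_t,2q_t)\big].$$
The right side telescopes. The matrix $\bar Q$ at the end of the epoch has $\Gamma(\bar Q)\le K$, because the last query adds at most $1$. Hence $F(\bar Q,2\bar q)\le2\|\bar q\|_1K$.

Since $\lambda\beta^{-2}=4N$, the last term of (9), summed over the epoch and multiplied by $\eta^2$, is at most
$$32\eta^2JKN\|\bar q\|_1\le\|\bar q\|_1.$$
The negative term of Lemma A.6 cancels it. Thus, on every sample path,
$$\sum_{t\in\text{epoch}}\big(\hat Y_t^g-\langle p_t,\hat Y_t\rangle\big)\le\frac{2\log G+1}\eta+2\eta\sum_{t\in\text{epoch}}h_t.\tag{10}$$

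**All epochs.** Draw the coins $Z_t$ for all $t\le T$, even after a switch to EXP3. Let $\hat Q$ contain all $Y_t$ with $Z_t=1$, and put
$$\Xi=\min\{GT,\ 4N(1+\Gamma(\hat Q))\}.$$
Every epoch has $KN\le\Xi$, and the values of $K$ are distinct powers of $4$. So the sum of $1/\eta$ over epochs is at most $12\sqrt{J\Xi}$.

Given the past, $\eta_th_t$ has mean at most $\eta_tJK_t=\frac16\sqrt{JK_t/N}$, by Lemma A.5. Since $T\le N$, these conditional means sum to at most $\sqrt{J\Xi}$.

Whether round $t$ precedes the switch is determined by the past, and (2) is conditionally unbiased. Taking expectations in (10), the regret before the switch is therefore at most $CL^{3/2}\,\mathbb E\sqrt\Xi$.

**After the switch.** Future rewards are independent of the past, so EXP3 has conditional expected regret at most $C\sqrt{GT\log G}$ (Auer et al., 2002). If the switch is caused by $KN>GT$, then $\Xi=GT$, so this case contributes at most $C\sqrt L\,\mathbb E\sqrt\Xi$.

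By the Chernoff bound, the budget is exhausted with probability at most $e^{-B/6}$. That case contributes at most $\min\{Te^{-B/6},C\sqrt{GT\log G}\}$, and $Te^{-B/6}\le6\sqrt N$.

Jensen's inequality and Lemma A.7 below complete the proof. ∎

### A.4 Concentration inequality

The maximizer in $\Gamma(\hat Q)$ depends on the sample, and there may be far fewer samples than models. We therefore need a bound that is uniform in $p$.

**Lemma A.7.** $\mathbb E\,\Gamma(\hat Q)\le CL^2(1+D_\Sigma(n))$.

*Proof.* Put $D_0=1+D_\Sigma(n)$ and $V_t=Z_tY_t/\sqrt\lambda$. Let $M_p=\sum_tP^{1/2}V_tV_t^\top P^{1/2}$, so that $F(\hat Q,p)=\log\det(I+M_p)$. We have
$$\sum_t\mathbb EV_tV_t^\top=\tfrac n2(\Sigma+\bar y\bar y^\top).$$
By (5), each $p$ has a deterministic projection $\Pi_p$ of rank at most $D_0$ such that $U_p=\operatorname{tr}((I-\Pi_p)M_p)$ has mean at most $D_0$. The variable $U_p$ is a sum of independent terms in $[0,1]$, so $\mathbb Ee^{U_p}\le e^{2D_0}$.

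Let $k=\lceil D_0\log(1+T)\rceil$, and let $\mathcal P_k$ be the set of empirical distributions of $k$-tuples of models. It has at most $G^k$ elements. Hence $U=\max_{p\in\mathcal P_k}U_p$ satisfies
$$\mathbb EU\le2D_0+k\log G.$$
Put $\tau=1+U/k$. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Splitting along $\Pi_p$ gives, for all $p\in\mathcal P_k$,
$$F(\hat Q,p/\tau)\le D_0\log(1+T)+U_p/\tau\le2k.\tag{11}$$

We extend this to all $p$ by a greedy choice. Let $\psi_g$ be row $g$ of $\hat Q/\sqrt{\lambda\tau}$. Starting from $E_0=I$, let $a_i$ attain $\sigma_i=\max_g\psi_g^\top E_{i-1}^{-1}\psi_g$, and set $E_i=E_{i-1}+\psi_{a_i}\psi_{a_i}^\top/k$. The $\sigma_i$ are nonincreasing, so (11) gives
$$k\log(1+\sigma_{k+1}/k)\le\sum_{i\le k}\log(1+\sigma_i/k)=\log\det E_k\le2k.$$
Thus $\sigma_{k+1}\le7k$. For every distribution $p$, concavity of $\log\det$ yields
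$$F(\hat Q,p/\tau)\le\log\det\Big(E_k+\sum_gp_g\psi_g\psi_g^\top\Big)\le\log\det E_k+\sigma_{k+1}\le9k.$$
Therefore $\Gamma(\hat Q)\le9k\tau=9(k+U)$. Take expectations. ∎

## B Optimality

Each lower bound compares a null law of the learner's history with alternatives indexed by a random $g$. By the chain rule, the KL divergence from the null is the sum of the expected divergences of the observations. Suppose its average over $g$ is at most $\kappa$. Then Pinsker's and Jensen's inequalities show that the mean of a $[0,1]$-valued statistic, which may depend on $g$, changes on average by at most $\sqrt{\kappa/2}$.

### B.1 Proof of Theorem 4.2

**(a)** Clip the rewards to $[-u,u]$, where $u=C\sqrt{\log T}\ge1$ makes the mean squared clipping error at most $T^{-2}$. Map them affinely to $[0,1]$. The new covariance is at most $\Sigma$ plus a matrix with diagonal at most $T^{-2}$, so its effective number is at most $D_\Sigma(T/B)+1$. Clipping moves each mean by at most $1/T$. The regret is therefore at most $2u$ times the bound of Theorem 4.1, plus $2$.

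**(b)** Write $\Sigma_{ga}=\langle\varphi_g,\varphi_a\rangle$ with unit vectors $\varphi_g$. For $s>0$, let $A_s=I+s\sum_gp_g\varphi_g\varphi_g^\top$, where $p$ maximizes the determinant. Put $\Gamma_s=\log\det A_s$ and $h_s=\operatorname{tr}(I-A_s^{-1})$. Then
$$(\log2)D_\Sigma(s)\le\Gamma_s\le s,\qquad h_s\le s,\qquad\Gamma_s-\Gamma_{s/2}\le h_s.$$
For the last inequality, use the same $p$ at $s/2$, together with $\log\frac{1+x}{1+x/2}\le\frac x{1+x}$.

Now halve $T/B$ repeatedly until it is at most $1$. This produces an $s\le T/B$ with
$$h:=h_s\ge\frac{(\log2)D_\Sigma(T/B)-1}{\lceil\log_2T\rceil}\ge\max\Big\{16,\ \frac{cD_\Sigma(T/B)}{\log T}\Big\}.$$
Fix this $s$, its maximizer $p$, and $A=A_s$. First-order optimality gives $\varphi_a^\top A^{-1}\varphi_a\le h/s$ for every $a$, with equality on the support of $p$.

Let $\gamma=\sqrt{h/(32T)}\le1$. The null has $\theta=0$. For $g\sim p$, the alternative has means
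$$\theta^g_a=\langle\varphi_a,w_g\rangle,\qquad w_g=(\gamma s/h)A^{-1}\varphi_g.$$
Then $\theta_g^g=\gamma$, and $|\theta_a^g|\le\gamma$ by Cauchy–Schwarz. Since $A\succeq I$ and $\sum_gp_g\varphi_g\varphi_g^\top\preceq A/s$,
$$\|w_g\|^2\le\gamma^2s/h,\qquad\mathbb E_{g\sim p}(\theta_a^g)^2\le\gamma^2/h\quad\text{for every }a.$$

A single play of $a$ contributes divergence $(\theta_a^g)^2/2$. A queried vector is a linear image of $\mathcal N(w_g,I)$, so it contributes at most $\|w_g\|^2/2$. The average total divergence is thus at most $(T+Bs)\gamma^2/(2h)\le1/32$.

The statistic $\frac1T\sum_t\theta^g_{g_t}$ lies in $[-\gamma,\gamma]$. Under the null, its mean averaged over $g$ is at most $\gamma/\sqrt h\le\gamma/4$. Under the alternatives it is therefore at most $\gamma/4+2\gamma/8=\gamma/2$. The average regret is at least $T\gamma/2$. ∎

### B.2 Proof of Theorem 4.3

The upper bound is Theorem 4.1. For the lower bound we first describe a family of laws.

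Fix $2\le k\le G$, $v\in(0,1]$ and $0<\gamma\le v/4$. For $g\le k$, define a law $\nu_g$ as follows.

- Models beyond $k$ always receive $0$.
- With probability $1-v$, the first $k$ models receive one common fair bit.
- With probability $v$, they receive independent bits. All are fair except that of model $g$, which has mean $\frac12+\gamma/v$.

Model $g$ is best by a gap of $\gamma$. Taking second moments about $\frac12$ shows that the covariance is at most $\Sigma_0=(\mathbf 1\mathbf 1^\top+vI)/4$, supported on the first $k$ models. Given $s_0\ge1$, we will choose
$$k=\min\{G,\lfloor D(s_0)\rfloor+1\},\qquad v=D(s_0)/s_0.\tag{12}$$
Then $k\ge D(s_0)$. Treating $s\le s_0$ and $s\ge s_0$ separately gives
$$D_{\Sigma_0}(s)\le1+\min\{k,sv\}\le3D(s).$$

**Lemma B.1.** Suppose $t\gamma^2\le k/48$ and $b\gamma^2\le v/48$. Let $g$ be uniform on $\{1,\dots,k\}$. A learner facing $\nu_g$ for $t$ rounds with at most $b$ queries selects $g$ at most $3t/4$ times in expectation.

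*Proof.* Take the law with $\gamma=0$ as the null. The Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+x)\le3x^2$ for $0\le x\le\frac14$. By convexity, a query contributes at most $3\gamma^2/v$. An unqueried play contributes at most $3\gamma^2$ if it selects $g$, and nothing otherwise. The average divergence is at most $3b\gamma^2/v+3t\gamma^2/k\le\frac18$. So the expected fraction of selections of $g$ is at most $\frac1k+\frac14\le\frac34$. ∎

**Case $B\ge\sqrt T$.** Use (12) with $s_0=n=T/B$, and let $\gamma^2=D(n)/(48T)$. Since $n^2\le T$, we have $\gamma\le v/4$. Lemma B.1 applies with $t=T$ and $b=B$, and it gives regret at least $T\gamma/4$.

**Case $B<\sqrt T$.** Here we hide the correlations themselves. For a small constant $c_0$, put
$$\gamma=c_0\min\Big\{\sqrt{G/T},\ \sqrt{D(B)}/B\Big\},\qquad u=\lfloor\sqrt{D(B)}\rfloor,\qquad r=8u^2,\qquad v=8u\gamma.$$
Then $B\gamma\le2c_0u$ and $v\le D(B)/B\le1$.

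Draw a binary $G\times r$ table with independent rows. Under the null, each row is uniform among the rows with $r/2$ ones. Under alternative $g$, which is uniform on $\mathcal G$, row $g$ is instead uniform among those with $r/2+u$ ones. The table is then fixed. In each round, $Y_t$ is a uniformly chosen column with probability $v$. Otherwise all models receive one common fair bit.

For every such table, model $g$ has mean $\frac12+\gamma$ and the others have mean $\frac12$. The second moment about $\frac12$ is a rank-one matrix plus a matrix of rank at most $r$ with diagonal $v/4$. Hence
$$D_\Sigma(s)\le1+\min\{r,sv\}\le9D(s).$$

On query rounds, also tell the learner which column was used, if any. Modify the learner so that it stops querying once $r/4$ of its queries have returned columns. The expected number of such queries is at most $Bv\le2c_0r$. So the modification has an effect with probability at most $8c_0$.

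The law of an unqueried reward does not depend on the table, under either hypothesis. Given the history, the rows therefore remain independent and uniform subject to their revealed entries.

Suppose $j<r/4$ distinct columns have been seen. Under the null, entry $g$ of a new column equals $1$ with some probability $x\in[\frac14,\frac23]$. Under the alternative this probability is $x'=x+u/(r-j)\le\frac56$. Thus
$$\mathrm{kl}(x,x')\le\frac{(x'-x)^2}{x'(1-x')}\le13(u/r)^2.$$
All other parts of a query have the same conditional law under both hypotheses. The queries therefore contribute at most $13Bv(u/r)^2=13B\gamma/(8u)\le4c_0$. Unqueried plays contribute at most $3T\gamma^2/G\le3c_0^2$ on average.

For small $c_0$, the original learner selects $g$ in an expected fraction of rounds at most
$$\tfrac12+\sqrt{(4c_0+3c_0^2)/2}+8c_0\le\tfrac34.$$
Some table then gives regret at least $T\gamma/4$, which has the required order. ∎

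### B.3 Proof of Proposition 5.1

We use the restricted isometry theorem (Baraniuk et al., 2008). For $r\ge Ck\log G$, there is an $r\times G$ matrix with entries $\pm r^{-1/2}$ in which every set of at most $k$ columns has Gram matrix at least $I/2$. Let $\Sigma$ be the Gram matrix of all its columns.

Compare $\theta=0$ with $\theta=\gamma e_g$, where $g$ is uniform and $\gamma^2=G/(8(T+BG))$. Observing a set $S$ contributes $\frac12\gamma^2(\Sigma_S^{-1})_{gg}\le\gamma^2$ if $g\in S$, and nothing otherwise. The average divergence is at most $\gamma^2(T+BG)/G=\frac18$. As in Lemma B.1, the regret is at least $T\gamma/4$. ∎

## C Proof of Theorem 4.4

Put $n_*=\max\{1,T\varepsilon^\alpha/B\}$ and $D_*=D(n_*)=T\varepsilon^{d+2}$.

### C.1 Upper bound

Choose a large constant $C_1$, and then a large constant $C_2$. Set
$$\Psi=C_1L^{10},\qquad \ell=\lceil3\log_2T\rceil,\qquad t_\delta=\lceil\Psi D_*/\delta^2\rceil,\qquad b_\delta=\big\lceil\max\{t_\delta/n_*,\sqrt{t_\delta}\}\big\rceil.$$
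Let $\delta_{\min}$ be the smallest dyadic scale that is at least $C_2\ell\Psi\varepsilon$. If that quantity exceeds $1$, the trivial bound $R_{\mathcal X}(T)\le T$ suffices. Otherwise $b_\delta\le t_\delta\le T$ at every scale.

We first analyze the algorithm without the global budget cap. Condition on all prompts; this fixes the cells. When studying scale $\delta$, condition also on everything observed at coarser scales. Those scales use only the rewards of the rounds they handle. So the rounds reaching a cell of scale $\delta$ are now fixed, and their rewards are independent with their original conditional laws. Complete any unfinished search with fictitious prompts at the cell's center.

**One search.** Let $x$ be the center of the cell. The covariance of a CREST run is at most $\Sigma$ plus the covariance of the mean vectors. The latter has diagonal at most $\Lambda^2\delta^2$. Since $t_\delta/b_\delta\le\min\{n_*,\sqrt{t_\delta}\}$, the relevant effective number is at most
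$$C_DD_*+\Lambda^2\delta^2\sqrt{t_\delta}\le C\sqrt\Psi D_*.$$
By Theorem 4.1, the regret per round is at most $CL^{5/2}\Psi^{-1/4}\delta\le\delta$. Each candidate therefore has expected gap at most $\omega\delta$ at $x$, relative to the best model of the pool being searched.

By Markov's inequality and independence of the runs, some candidate has gap at most $2\omega\delta$, except with probability $2^{-\ell}$. By Hoeffding's inequality, all candidate averages are within $\omega\delta$ of the corresponding $f^g(x)$, except with probability $2\ell e^{-2\Psi}$. These two probabilities sum to at most $T^{-2}$.

At most $T$ searches start. Hence, on an event $V$ of probability at least $1-1/T$, every search returns:

- a model whose gap in the pool at $x$ is at most $4\omega\delta$;
- a value within $\omega\delta$ of that model's mean at $x$, and within $3\omega\delta$ of the pool's best mean at $x$.

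**The top-two gap.** Work on $V$. If $v_1-v_2>5\omega\delta$, then $\hat g$ leads at $x$ by more than $\omega\delta\ge2\Lambda\delta$. It is therefore optimal throughout the cell. Otherwise $\Delta(x)\le9\omega\delta$: either $\hat g$ is optimal at $x$ and leads by at most this much, or $\Delta(x)$ is at most the gap of $\hat g$.

The function $\Delta$ is $2\Lambda$-Lipschitz. A cell of scale $\delta<1$ is reached only through an ambiguous cell of scale $2\delta$, and the two centers are within $3\delta$. So on $V$, every cell that is reached has a center with $\Delta(x)\le21\omega\delta$. This holds trivially at scale $1$. Call a cell with such a center *eligible*.

The open balls of radius $\delta/2$ around the centers are disjoint. Around eligible centers they lie in $\{\Delta\le22\omega\delta\}$. Assumptions A.1 and A.3 thus allow at most $C\delta^{\alpha-d}$ eligible cells at scale $\delta$.

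**Budget.** On $V$, the number of queries is at most
$$C\ell\Psi\sum_\delta\delta^{\alpha-d}\Big(\frac{D_*}{n_*\delta^2}+\frac{\sqrt{D_*}}\delta\Big)\le C\ell\Psi\,\frac\varepsilon{\delta_{\min}}\Big(\frac{T\varepsilon^\alpha}{n_*}+\sqrt T\varepsilon^{\alpha-d/2}\Big)\le B.$$
The first step uses $\alpha\le d$. The second uses the budget hypothesis and the choice of $C_2$. So the cap has no effect on $V$, and the complement of $V$ costs at most $1$ in expectation.

**Regret.** An eligible cell searches for at most $4\ell t_\delta$ rounds. In either of its pools, the best model is within $\Delta(x)$ of optimal at $x$. The expected cost of its searches is therefore at most $C\ell t_\delta\delta$. Summing over eligible cells gives
$$C\ell\Psi D_*\sum_\delta\delta^{\alpha-d-1}\le C\ell\Psi\,T\varepsilon^{1+\alpha}.$$

On $V$, the only other losses occur in ambiguous cells of the finest scale. There a round costs at most $5\omega\delta_{\min}$, and it costs nothing unless $\Delta(X_t)\le5\omega\delta_{\min}$. By Assumption A.3, these rounds cost at most $CT\delta_{\min}^{1+\alpha}=\tilde O(T\varepsilon^{1+\alpha})$ in expectation. ∎

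### C.2 Lower bound

**The instances.** For a small constant $c_0$, let
$$m=\lceil(c_0\varepsilon)^{-d}\rceil,\qquad\gamma=m^{-1/d}\in[c_0\varepsilon/2,\,c_0\varepsilon],\qquad M=\lceil m\gamma^\alpha\rceil.$$
Let $\mu$ be uniform on $\{1,\dots,m\}$, with metric $\rho(i,j)=(|i-j|/m)^{1/d}$. Take $k$ and $v$ from (12) with $s_0=n_*$. The budget hypothesis gives $n_*\le\sqrt{D_*}/\varepsilon$, so $v\ge\varepsilon\ge4\gamma$.

At each prompt $i\le M$, use the law $\nu_{g(i)}$, where the $g(i)$ are independent and uniform on $\{1,\dots,k\}$. At each prompt $i>M$ the rewards are deterministic. Model $1$ receives $\frac12+\frac14\rho(i,M)$, models $2,\dots,k$ receive $\frac12$, and the rest receive $0$.

We check the assumptions.

- A ball of radius $r\le1$ has mass at least $r^d/2$.
- Distinct prompts are at least $\gamma$ apart, so the means are $2$-Lipschitz.
- The first $M$ prompts have gap $\gamma$ and mass at most $2\gamma^\alpha$. Among the others, those with gap at most $s$ have mass at most $(4s)^d$. So Assumption A.3 holds with $C_\alpha=2+4^d$.
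- Assumption A.4 holds with $\Sigma_0$ and $C_D=3$.

**Reduction to one prompt.** Put $t=\lfloor T/(2m)\rfloor$ and $b=\min\{t,\lfloor100B/M\rfloor\}$. Then $t\gamma^2\le c_0^2D_*\le k/48$. If $n_*=1$, then $v=D_*=1$, and $b\le t$ gives $b\gamma^2\le v/48$. If $n_*>1$, then
$$b\gamma^2\le100B\gamma^{d+2-\alpha}\le100c_0^2D_*/n_*\le v/48.$$

Extend the prompt stream beyond $T$, with arbitrary unqueried plays, so that every prompt is visited at least $t$ times. Fix $i\le M$. Simulate all other prompts internally, and stop querying at $i$ after $b$ queries. This turns the first $t$ visits to $i$ into a learner for Lemma B.1, which makes at least $t/4$ wrong selections in expectation.

These are also wrong selections of the original learner by time $T$, unless one of two events occurs.

1. The original learner makes more than $100B/M$ queries at $i$. This happens for at most $M/100$ prompts.
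2. Prompt $i$ has fewer than $t$ visits by time $T$. From $D_*\le n_*\le\sqrt{D_*}/\varepsilon$ we get $\varepsilon\le T^{-1/(d+4)}$. The mean number of visits, $T/m\ge(c_0/2)^d\varepsilon^{-2}$, thus tends to infinity with $T$. By the Chernoff bound, this event has probability at most $1/100$ for $T\ge T_0(d)$.

Each wrong selection costs $\gamma$. The average regret is therefore at least
$$\gamma\,tM\Big(\frac14-\frac2{100}\Big)\ge c\,T\varepsilon^{1+\alpha}.\qquad∎$$
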